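# RDU: Rationed Double Updating and the Sample Cost of Learning Kernel Classifiers Online

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batch kernel method chooses its weights after seeing the whole sample. A single updating learner fixes each weight on arrival, and a double update also revises one earlier weight. For i.i.d. data, we determine how many examples compensate for a shortage of revisions.

Take any kernel with $\kappa(x,x)\le1$, any distribution, and any batch method that uses $m$ examples, with weight norm at most $B$ and prediction variance $\sigma^2$. We give an online learner that makes at most $R$ double updates and whose expected error is at most the batch hinge risk plus $\varepsilon(1+\sigma)$ after

$$O\Big(\varepsilon^{-6}\Big(m+\frac{m^2}{R+1}\Big)\log^4\frac{2mB}{\varepsilon}\Big)$$

examples. It does not know the distribution, but it may store examples and use weights of either sign. At fixed small accuracy, the bound is optimal up to its logarithmic factor, for every $R$ and all large $m$. The lower bound holds for the Gaussian kernel and for randomized learners that know the distribution. In this sense, the worst-case price of never revising a weight is a squaring of the sample size.

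## 1 Framework of Online Learning

Let $\kappa$ be a positive semidefinite kernel with $\kappa(x,x)\le1$. Examples $(x_t,y_t)$, with $y_t\in\{-1,+1\}$, are drawn independently from a distribution $\mathcal D$.

> Start with $f_0=0$.
> **for** $t=1,2,\dots$ **do**
> 1. Observe $x_t$, predict $\operatorname{sign}f_{t-1}(x_t)$, and observe $y_t$.
> 2. Choose a weight $\alpha_t\in\mathbb R$.
> 3. Optionally change one earlier weight (a **double update**).
> 4. Set $f_t=\sum_{s\le t}\alpha_s\kappa(x_s,\cdot)$.

We take $\operatorname{sign}0=+1$ and write $\operatorname{err}(f)=\Pr(\operatorname{sign}f(x)\ne y)$. An **$R$-revising** learner makes at most $R$ double updates in total, and $R=0$ is **single updating**. Only revisions are restricted. The learner may remember the past, randomize, assign weight zero, and update after correct predictions.

A **batch learner** $\mathcal A$ maps a sample $S\sim\mathcal D^m$ to $f_S=\sum_{i\le m}\beta_i\kappa(x_i,\cdot)$ with $\|\beta\|_2\le B$, where $B\ge1$. For the SVM without offset and with box constraint $C$, one can take $B=\max(1,C\sqrt m)$. With $(x,y)$ a fresh example, define

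$$\operatorname{hinge}(\mathcal A)=\mathbb E(1-yf_S(x))_+,\qquad \bar f=\mathbb E_Sf_S,\qquad \sigma^2=\mathbb E\big(f_S(x)-\bar f(x)\big)^2 .$$

We ask how many examples an $R$-revising learner needs to catch up with $\mathcal A$. For fixed accuracy and bounded $\sigma$, the worst-case answer is $m+m^2/(R+1)$, up to logarithms of $m$ and $B$ (Theorems 2 and 4). The upper bound concerns the classifier reached at the end of these trials. Intermediate classifiers may be poor.

## 2 Motivation

Zhao, Hoi and Jin [1] argued that frozen weights are a basic weakness of online kernel learning. Their algorithm DUOL revises an old weight when its example conflicts with the new one, and their experiments compare it with single updating methods and with an online SVM. Their mistake bound improves with each double update. It leaves open what can be achieved without such updates, and how many are needed to compete with batch training.

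Bounds polynomial in the comparator's norm cannot settle these questions, for an elementary reason.

**Proposition 1.** *Let $\kappa(x,x)=\kappa(x',x')=1$ and $\kappa(x,x')=\rho<1$. The weights $\pm1/(1-\rho)$ on $x,x'$ give $f(x)=1$ and $f(x')=-1$. Every $f$ with $f(x)\ge1$ and $f(x')\le-1$ has $\|f\|_\kappa^2\ge2/(1-\rho)$.*

*Proof.* The first claim follows by substitution. For the second, $2\le f(x)-f(x')\le\|f\|_\kappa\sqrt{2-2\rho}$. ∎

Two examples can therefore express a classifier of arbitrarily large norm, through a cancellation that an online learner cannot foresee. This also suggests the answer. Among $N$ equally likely conflicting pairs, some pair is completed after about $\sqrt N$ draws, but a specified pair takes about $N$. We show that no kernel or distribution has an obstacle substantially worse than this birthday effect.

## 3 Related Work

**Revising weights.** These methods adjust old weights during the run. They do not give a worst-case relation between revisions and sample size.

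- [1] DUOL: A double updating approach for online learning. Zhao, Hoi & Jin. NIPS 2009.
- [2] Incremental and decremental support vector machine learning. Cauwenberghs & Poggio. NIPS 2000.
- [3] Fast kernel classifiers with online and active learning. Bordes, Ertekin, Weston & Bottou. JMLR 2005.

**Single updating.** The standard distribution-free guarantees need $O(\|f\|_\kappa^2/\varepsilon^2)$ examples to compete with $f$, or $O(1/(\gamma^2\varepsilon))$ under margin $\gamma$. Our dependence on the weight norm, and on $1/\gamma$ in finite dimension, is polylogarithmic.

- [4] Large margin classification using the perceptron algorithm. Freund & Schapire. Machine Learning 1999.
- [5] On the generalization ability of on-line learning algorithms. Cesa-Bianchi, Conconi & Gentile. IEEE Trans. Inf. Theory 2004.

**Online versus batch.** The closest comparisons [6–8] treat particular stochastic gradient methods for least squares under distributional assumptions. In [9], regression targets are corrected so that an online learner follows an offline predictor. Our upper bound covers every distribution, and our lower bound covers every step-size rule. Giving an online player extra samples to match an offline one is familiar from prophet inequalities [10].

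- [6] Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. Pillaud-Vivien, Rudi & Bach. NeurIPS 2018.
- [7] The benefits of implicit regularization from SGD in least squares problems. Zou, Wu, Braverman, Gu, Foster & Kakade. NeurIPS 2021.
- [8] Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. Wu, Bartlett, Kakade, Lee & Yu. COLT 2026.
- [9] Implicit target shift in online learning: Characterization and correction. Li & Hiratani. arXiv:2605.07886.
- [10] The competition complexity of dynamic pricing. Brustle, Correa, Dütting & Verdugo. EC 2022.

**Tools.** Lemma 1 uses a regularized form of Tyler's scatter equation [11], solved by the contraction used for Lewis weights [12]. Lemma 2 bounds a Riccati recursion of the kind used in control with random parameters [13]. The concentration results come from [14, 15].

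- [11] A distribution-free M-estimator of multivariate scatter. Tyler. Ann. Statist. 1987.
- [12] $\ell_p$ row sampling by Lewis weights. Cohen & Peng. STOC 2015.
- [13] Infinite horizon optimal control of linear discrete time systems with stochastic parameters. De Koning. Automatica 1982.
- [14] On some extensions of Bernstein's inequality for self-adjoint operators. Minsker. arXiv:1112.5448.
- [15] Combinatorial Methods in Density Estimation. Devroye & Lugosi. Springer 2001.

## 4 RDU

We first solve an approximation problem. Let $v,v_1,v_2,\dots$ be i.i.d. vectors in the unit ball of a separable real Hilbert space $H$. The learner is given a target $u\in H$ and can compute inner products, but does not know the law of $v$. For $\lambda\in(0,1]$, the batch benchmark is

$$\mathrm{OPT}_m(u)=\mathbb E\min_{\beta\in\mathbb R^m}\Big(\Big\|u-\sum_{i\le m}\beta_iv_i\Big\|^2+\lambda\|\beta\|_2^2\Big).$$

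The minimum equals $u^\top(I+\lambda^{-1}\sum_iv_iv_i^\top)^{-1}u$, so

$$\|u\|^2\le(2m/\lambda)\,\mathrm{OPT}_m(u).\tag{1}$$

**Theorem 1.** *For integers $m\ge1$, $R\ge0$ and reals $\varepsilon,\lambda\in(0,1]$, there is an $R$-revising algorithm, Rationed Double Updating (RDU), that uses*

$$n=O\Big(\varepsilon^{-4}\Big(m+\frac{m^2}{R+1}\Big)\log^4\frac{2m}{\varepsilon\lambda}\Big)$$

*vectors and satisfies, for every target and every law on the unit ball,*

$$\mathbb E\Big\|u-\sum_{t\le n}\alpha_tv_t\Big\|^2\le(1+\varepsilon)\,\mathrm{OPT}_m(u).$$

*The implied constant is absolute.*

RDU learns a norm that bounds how much of a residual will survive a run of single updates. In that norm, few batch examples conflict with the others, and the rest can be dropped. RDU installs the conflicting examples by double updates and finishes with single updates.

Write $\|r\|_P^2=r^\top Pr$. For a bounded self-adjoint operator $A\succeq I$, put

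$$q_A(v)=\lambda+v^\top A^{-1}v\in[\lambda,2],\qquad \Gamma(A)=\mathbb E\,\frac{vv^\top}{q_A(v)} .$$

We use the operator Bernstein inequality [14, inequality (3.9) and Section 3.2]. Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_i\|\le U$, and let $V=\sum_i\mathbb EX_i^2$ have norm at most $s^2$. If $\zeta^2\ge s^2+U\zeta/3$, then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|>\zeta\Big)\le\frac{14\operatorname{tr}V}{s^2}\exp\Big(-\frac{\zeta^2}{2(s^2+U\zeta/3)}\Big).$$

In particular, let $\xi_1,\dots,\xi_K$ be i.i.d. with $\|\xi_i\|^2\le U$ and $K\,\mathbb E\xi_1\xi_1^\top\preceq I$. Taking $s^2=U$ gives, for $\zeta^2\ge U(1+\zeta/3)$,

$$\Pr\Big(\Big\|\sum_i\xi_i\xi_i^\top-K\,\mathbb E\xi_1\xi_1^\top\Big\|>\zeta\Big)\le14KU\exp\Big(-\frac{\zeta^2}{2U(1+\zeta/3)}\Big).\tag{2}$$

### 4.1 Learning the norm

**Lemma 1.** *Let $k\ge1$, $0<\eta\le1/20$, $0<\delta<1$ and $\Lambda=\ln(k/(\lambda\eta\delta))$. From $O(k\Lambda^3/\eta^2)$ draws one can compute an operator $A$ such that $I\preceq A\preceq(1+k/\lambda)I$ always holds and, with probability at least $1-\delta$,*

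$$\tfrac k4\,\Gamma(A)\ \preceq\ A\ \preceq\ (1+2\eta)I+2k\,\Gamma(A).\tag{3}$$

*Proof.* Put $\theta=1/\Lambda\le1/2$, so that $e^{-1}\le q_A(v)^\theta\le\sqrt2$. Define

$$F(A)=I+k\,\mathbb E\big[q_A(v)^{\theta-1}vv^\top\big],$$

and let $\hat F$ be the same map for the empirical law of $K$ draws. Both maps take values between $I$ and $(1+k/\lambda)I$.

The set $\{A\succeq I\}$ is complete in the Thompson metric

$$d(A,A')=\inf\{c\ge0:e^{-c}A'\preceq A\preceq e^cA'\}.$$

If $d(A,A')=c$, then $q_A/q_{A'}\in[e^{-c},e^c]$. Hence both maps contract $d$ by the factor $1-\theta$. Let $A_*$ be the fixed point of $F$.

Apply (2) to $\xi_i=(k\,q_{A_*}(v_i)^{\theta-1}/K)^{1/2}A_*^{-1/2}v_i$. Here $U=2k/K$ and $K\,\mathbb E\xi_1\xi_1^\top=I-A_*^{-1}$. Take $\zeta=\eta\theta/4$, and let $K$ be a large enough constant times $k\Lambda^3/\eta^2$. With probability at least $1-\delta$,

$$\|A_*^{-1/2}\hat F(A_*)A_*^{-1/2}-I\|\le\zeta,$$

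and so $d(\hat F(A_*),A_*)\le\eta\theta/2$.

On this event, the distances $d_j=d(\hat F^j(I),A_*)$ satisfy $d_0\le\Lambda$ and $d_{j+1}\le(1-\theta)d_j+\eta\theta/2$. After $O(\Lambda^2)$ iterations we obtain $A=\hat F^j(I)$ with $d(A,A_*)\le\eta$. Since $A_*=F(A_*)$,

$$e^{-1-2\eta}k\,\Gamma(A)\preceq A\preceq e^\eta I+\sqrt2\,e^{2\eta}k\,\Gamma(A),$$

which implies (3). ∎

### 4.2 Single updates

The right inequality in (3) says that single updates can reduce a residual $r$ to about $\|r\|_{A^{-1}}$.

**Lemma 2.** *Given $A\succeq I$ and $r\in H$, there is a single updating rule on $O(k\log(4/\lambda))$ fresh draws whose final residual $r'=r-\sum_t\alpha_tv_t$ always satisfies $\|r'\|^2\le\|A\|\,\|r\|_{A^{-1}}^2$. If (3) holds, then also*

$$\mathbb E\|r'\|^2\le e^{2\eta}\|r\|^2_{A^{-1}}.$$

*Proof.* Let $D=A-I$, $P_s=(I+sD)^{-1}$ and $\bar s=\max(s,\lambda/2)$. Define

$$s_0=0,\qquad s_{j+1}=\min\{1,\ s_j+\bar s_j/(2k)\}.$$

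This sequence first reaches $1$ at an index $j_*=O(k\log(4/\lambda))$. The rule runs through $j=j_*-1,\dots,0$. With $s=s_j$, current residual $r$ and new vector $v$, it chooses

$$\alpha=\frac{v^\top P_sr}{\lambda+v^\top P_sv}.\tag{4}$$

This minimizes $\|r-\alpha v\|_{P_s}^2+\lambda\alpha^2$, so

$$\|r-\alpha v\|_{P_s}^2\le\|r\|_{P_s}^2-\frac{(v^\top P_sr)^2}{\lambda+v^\top P_sv}.\tag{5}$$

We have $P_{s_j}\preceq\frac{1+s_{j+1}\|D\|}{1+s_j\|D\|}P_{s_{j+1}}$. These factors telescope to $\|A\|$. Since $P_0=I$ and $P_1=A^{-1}$, the first claim follows from (5).

Now assume (3). For $s>0$ we have $I+sD\succeq sA$, so the denominator in (5) is at most $q_A(v)/s$. For every $s$ it is also at most $2\le2q_A(v)/\lambda$. It is therefore at most $q_A(v)/\bar s$.

Put $h=s_{j+1}-s_j$. Then $\bar s\,\Gamma(A)\succeq2kh\,\Gamma(A)\succeq h(D-2\eta I)$, so

$$\mathbb E_v\|r-\alpha v\|_{P_s}^2\le r^\top\big(P_s-hP_s(D-2\eta I)P_s\big)r.$$

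The operator on the right is a function of $D$. At a spectral value $z\ge0$, write $p=1/(1+sz)$, $a=hzp$ and $b=2\eta hp$. Since $(1-a+b)(1+a)\le(1+b/2)^2\le e^b$, the value of this function is

$$p(1-a+b)\le\frac{e^bp}{1+a}\le\frac{e^{2\eta h}}{1+(s+h)z}.$$

Thus $\mathbb E_v\|r-\alpha v\|^2_{P_{s_j}}\le e^{2\eta h}\|r\|^2_{P_{s_{j+1}}}$. The increments $h$ sum to one, which proves the second claim. ∎

### 4.3 Double updates

The left inequality in (3) says that conflicts are rare. For a fresh batch $v_1,\dots,v_{m+1}$, define

$$\psi_i=\frac{A^{-1/2}v_i}{\sqrt{q_A(v_i)}},\qquad z_i=\Big(\psi_i,\sqrt{\lambda/q_A(v_i)}\;\mathbf e_i\Big),\qquad \bar u=(A^{-1/2}u,0).$$

The $z_i$ are linearly independent unit vectors in $H\oplus\mathbb R^{m+1}$. Let $\sum_ib_iz_i$ be the orthogonal projection of $\bar u$ onto their span, and let $\Pi_i$ project onto $\operatorname{span}\{z_j:j\ne i\}$. The **conflict set** and the **candidate** of the batch are

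$$J=\{i:\|\Pi_iz_i\|^2>1/2\},\qquad p=\sum_{i\in J}\frac{b_i}{\sqrt{q_A(v_i)}}\,v_i .$$

Members of $J$ play the role of DUOL's auxiliary examples. Here a conflict is measured against the span of the other examples, in the learned norm.

**Lemma 3.** *Fix $A\succeq I$ satisfying (3). Then*

$$\mathbb E|J|\le\frac{16m^2}k,\qquad \mathbb E\Big\|\bar u-\sum_ib_iz_i\Big\|^2\le\mathrm{OPT}_m(u),\qquad \mathbb E\sum_{i\notin J}b_i^2\le\frac{32m}k\,\mathrm{OPT}_m(u).$$

*Proof.* By (3), $\mathbb E\psi_i\psi_i^\top\preceq(4/k)I$. The projection $\Pi_i$ has rank $m$, is independent of $v_i$, and annihilates $(0,\mathbf e_i)$. Hence $\mathbb E\|\Pi_iz_i\|^2\le4m/k$. Markov's inequality and $m+1\le2m$ give the first bound.

Let $r_i=(I-\Pi_i)\bar u$. Then

$$\|r_i\|^2=\min_\beta\Big(\Big\|u-\sum_{j\ne i}\beta_jv_j\Big\|_{A^{-1}}^2+\lambda\|\beta\|_2^2\Big).$$

Since $A^{-1}\preceq I$, we get $\mathbb E\|r_i\|^2\le\mathrm{OPT}_m(u)$. Adding $z_i$ to the span only reduces the residual, which gives the second bound.

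Orthogonalizing $z_i$ against the other vectors shows that $b_i=\langle r_i,z_i\rangle/\|(I-\Pi_i)z_i\|^2$. For $i\notin J$, the denominator is at least $1/2$. The vector $r_i$ is independent of $v_i$ and orthogonal to $(0,\mathbf e_i)$. Therefore

$$\mathbb E\big[b_i^2\mathbf 1_{i\notin J}\big]\le4\,\mathbb E\langle r_i,(\psi_i,0)\rangle^2\le(16/k)\,\mathrm{OPT}_m(u).$$

Summing over $i$ gives the third bound. ∎

### 4.4 The algorithm

Set

$$\eta=\frac\varepsilon{20},\qquad L=\ln\frac m{\eta\lambda},\qquad k=\frac{128mL}{\eta^2}+\frac{16m^2}{\eta(R+1)},\qquad\delta=\frac{\eta\lambda^2}{4mk}.$$

> **ALGORITHM: RDU.** Vectors arriving in stages 1–3 receive weight zero.
> 1. Compute $A$ by Lemma 1.
> 2. Read $\lceil L\rceil$ batches of $m+1$ vectors. Among $0$ and the candidates with $|J|\le R$, select the $p$ that minimizes $\|u-p\|_{A^{-1}}$.
> 3. During the next $m+1$ trials, install the coefficients of $p$, using one double update for each.
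> 4. Run the single updates (4) on the residual $u-p$.

All stages take place in the span of $u$ and the observed vectors, and use polynomially many inner products and real operations.

*Proof of Theorem 1.* At most $R$ weights are revised. Since $\Lambda=O(L)$, the number of trials is $O(kL^3/\eta^2)$, which is within the stated bound.

Write $\mathrm{OPT}=\mathrm{OPT}_m(u)$ and condition on an $A$ that satisfies (3). Call a batch *good* if $|J|\le R$ and $\|\sum_i\psi_i\psi_i^\top\|\le4L$.

By Lemma 3, $\Pr(|J|\ge R+1)\le\eta$. By (2) with $U=1$ and $\zeta=3L$, the second condition fails with probability at most $14(m+1)e^{-9L/4}\le\eta$. So a batch is good with probability at least $1-2\eta$.

The candidate of a good batch satisfies

$$\|u-p\|_{A^{-1}}\le\Big\|\bar u-\sum_ib_iz_i\Big\|+\Big\|\sum_{i\notin J}b_i\psi_i\Big\|\le\Big\|\bar u-\sum_ib_iz_i\Big\|+\Big(4L\sum_{i\notin J}b_i^2\Big)^{1/2}.$$

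Lemma 3 and Minkowski's inequality give $\mathbb E[\|u-p\|_{A^{-1}}^2\mathbf 1_{\rm good}]\le(1+\eta)^2\mathrm{OPT}$.

The selected $p$ is at least as close to $u$ as the candidate of the first good batch. That batch, when it exists, has the law of a batch conditioned on being good. No batch is good with probability at most $(2\eta)^{L}\le\eta\lambda/m$, and in every case $\|u-p\|_{A^{-1}}\le\|u\|$. By (1), the selected $p$ therefore satisfies

$$\mathbb E\|u-p\|_{A^{-1}}^2\le\Big(\frac{(1+\eta)^2}{1-2\eta}+2\eta\Big)\mathrm{OPT}.$$

By Lemma 2, the expected final squared error is at most $e^{2\eta}$ times this quantity.

The event that (3) fails contributes at most $\delta(1+k/\lambda)\|u\|^2\le\eta\,\mathrm{OPT}$, by the first claim of Lemma 2 and (1). Finally, for $\eta\le1/20$,

$$e^{2\eta}\Big(\frac{(1+\eta)^2}{1-2\eta}+2\eta\Big)+\eta\le1+20\eta=1+\varepsilon.\qquad∎$$

## 5 Mistake Bound

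In classification, neither the target nor the appropriate norm is given. Both can be taken from the stream, because Theorem 1 does not depend on the dimension of $H$.

**Theorem 2.** *Let $\kappa(x,x)\le1$, and let $\mathcal A$ be a batch learner with sample size $m$ and weight bound $B\ge1$. For every integer $R\ge0$ and every $\varepsilon\in(0,1]$, there is an $R$-revising learner which, on i.i.d. data from any $\mathcal D$, after*

$$n=O\Big(\varepsilon^{-6}\Big(m+\frac{m^2}{R+1}\Big)\log^4\frac{2mB}\varepsilon\Big)$$

*trials satisfies*

$$\mathbb E\min\{1,|f_n(x)-\bar f(x)|\}\le\varepsilon(1+\sigma),\qquad \mathbb E\operatorname{err}(f_n)\le\operatorname{hinge}(\mathcal A)+\varepsilon(1+\sigma).$$

*If it then stops updating, its number of mistakes $M$ in $T$ trials obeys*

$$\mathbb EM\le n+T\big(\operatorname{hinge}(\mathcal A)+\varepsilon(1+\sigma)\big).$$

*The learner knows neither $\mathcal D$ nor $\sigma$, and calls $\mathcal A$ only $O(\varepsilon^{-2})$ times.*

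*Proof.* Let $Q=\lceil36/\varepsilon^2\rceil$ and $\lambda=B^{-2}$. Give weight zero to the first $N$ inputs $x'_1,\dots,x'_N$, where $N$ is fixed below, and define

$$\Phi f=N^{-1/2}\big(f(x'_1),\dots,f(x'_N)\big).$$

Give weight zero to the next $Q$ samples of size $m$. Run $\mathcal A$ on each, and let $\hat f$ be the average of the outputs. Then run RDU in $\mathbb R^N$ with target $\Phi\hat f$, vectors $v_t=\Phi\kappa(x_t,\cdot)$, batch size $Qm$ and accuracy parameter $1$. These vectors lie in the unit ball and are i.i.d. given the earlier data.

To bound $\mathrm{OPT}_{Qm}(\Phi\hat f)$, use the weights of an independent copy $\hat f'$ of $\hat f$. Their squared norm is at most $B^2/Q$. Also,

$$\mathbb E\|\Phi(\hat f-\hat f')\|^2=2\sigma^2/Q,\qquad \mathbb E\|\Phi(\hat f-\bar f)\|^2=\sigma^2/Q.$$

Theorem 1 gives $\mathbb E\|\Phi(f_n-\hat f)\|^2\le2(2\sigma^2+\lambda B^2)/Q$. Hence

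$$\big(\mathbb E\|\Phi(f_n-\bar f)\|^2\big)^{1/2}\le\frac{3\sigma+\sqrt{2\lambda}\,B}{\sqrt Q}\le\frac{\varepsilon(1+\sigma)}2.\tag{6}$$

It remains to pass from the points $x'_j$ to a fresh point. The number $n_1=n-N$ of other examples does not depend on $N$. Condition on those examples. Then $f_n$ lies in a fixed function space $E$ of dimension at most $n_1$, and the $x'_j$ are still i.i.d.

For $f\in E$ and $s\in[0,1]$, the set $\{x:|f(x)-\bar f(x)|>s\}$ is a union of two positivity sets of functions in $\operatorname{span}(E,\bar f,1)$. These sets form a class of VC dimension $O(n_1)$. For a class of VC dimension $D$, the expected uniform deviation of empirical from true probabilities is $O(\sqrt{D/N})$ [15, Chapters 3–4].

Choose $N=O(n_1/\varepsilon^2)$ so that this deviation is at most $\varepsilon/2$. Integrating over $s\in[0,1]$ and using (6) proves the first inequality, with the stated $n$.

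The remaining claims follow from

$$\mathbf 1\{yf_n(x)\le0\}\le(1-y\bar f(x))_++\min\{1,|f_n(x)-\bar f(x)|\}$$

and Jensen's inequality $(1-y\bar f(x))_+\le\mathbb E_S(1-yf_S(x))_+$. ∎

**Remark.** If the marginal $\mathcal D_X$ is known, RDU can run directly in $L^2(\mathcal D_X)$, assumed separable, with any $Q$ and $\lambda$. The first inequality of (6) then holds in that norm. By Cauchy–Schwarz and the bias–variance decomposition, every $f^*\in L^2(\mathcal D_X)$ satisfies

$$\mathbb E\|f_n-f^*\|^2\le(1+11/Q)\big(\mathbb E\|f_S-f^*\|^2+\lambda B^2\big).$$

So the excess square risk is matched multiplicatively, up to a term that can be reduced at polylogarithmic cost.

For separable data in finite dimension, the same lemmas give a guarantee with no revisions and no variance term.

**Theorem 3.** *Let $\kappa$ be the linear kernel on the unit ball of $\mathbb R^d$, and let $\varepsilon,\gamma\in(0,1]$. There is a single updating learner which, on i.i.d. data from any distribution separated with margin $\gamma$ by a unit vector, has $\mathbb E\operatorname{err}(f_n)\le\varepsilon$ after*

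$$n=O\Big(\frac d\varepsilon\log^3\frac{2d}{\varepsilon\gamma}\Big)$$

*trials.*

*Proof.* Compute the hard-margin SVM on the first $m_0=\lceil4d/\varepsilon\rceil$ examples, and multiply it by $\gamma$ to obtain $w$ with $\|w\|\le1$. By Carathéodory's theorem, an SVM solution is determined by at most $d$ of its constraints. The usual leave-one-out argument therefore gives $\Pr(y\langle w,x\rangle<\gamma)\le d/(m_0+1)\le\varepsilon/4$.

Apply Lemma 1 to $v=x$ with $k=32d/\varepsilon$, $\eta=1/20$, $\delta=\varepsilon/4$ and $\sqrt\lambda=\varepsilon\gamma^2/32$. All examples so far receive weight zero. Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue at least $\lambda^{-1/2}$. Run Lemma 2 on the target $\Pi w$, and call the resulting vector $w_n$.

Suppose (3) holds. Then $\operatorname{tr}(A^{-1}\Gamma(A))\le4d/k$, so $\Pr(x^\top A^{-1}x>\lambda)\le8d/k=\varepsilon/4$. Every other $x$ has $\|(I-\Pi)x\|^2\le\sqrt\lambda<\gamma^2/4$.

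Moreover, $\|\Pi w\|_{A^{-1}}^2\le\sqrt\lambda$. Lemma 2 and Markov's inequality give $\Pr(\|w_n-\Pi w\|\ge\gamma/2)\le8\sqrt\lambda/\gamma^2=\varepsilon/4$.

Outside the four exceptional events, $y\langle w_n,x\rangle>\gamma-\gamma/2-\gamma/2=0$. ∎

## 6 Lower Bound

**Theorem 4.** *For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ with the following property. For all integers $m\ge16\ln(2/\varepsilon)$ and $R\ge0$, there is a finitely supported distribution on a Euclidean space of dimension $O(m^2)$, separable with $\kappa(x,x')=e^{-\|x-x'\|^2/2}$, such that:*

*(a) Some batch learner with $m$ examples has $\operatorname{hinge}(\mathcal A)\le\varepsilon$, $\sigma\le e$ and $B=O(m^{15})$.*

*(b) Every $R$-revising learner, even one that randomizes and knows the distribution, has $\mathbb E\operatorname{err}(f_n)\ge\frac12-\varepsilon$ whenever*

$$n\le c_\varepsilon\Big(m+\frac{m^2}{R+1}\Big).$$

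The distribution consists of conflicting pairs. We place them so that any uncancelled weight disturbs the predictions at most locations.

**Lemma 4.** *Let $W\ge1$ and $s\ge0$ be integers, and let $\omega=1/(400W^6)$. There are points $c_1,\dots,c_W\in\mathbb R^W$ whose Gaussian kernel matrix $G$ has entries in $[1/e,1]$ and has the following property. If $a\in\mathbb R^W$ has at most $s$ nonzero entries, then $|(Ga)_h|\ge\omega\|a\|_\infty$ for all but at most $3s$ indices $h$.*

*Proof.* Take a symmetric matrix with unit diagonal and independent entries above the diagonal, uniform on $[0,1/W]$. It is diagonally dominant, so it is the Gram matrix of unit vectors $c_g$. The entries $G_{gh}=e^{\langle c_g,c_h\rangle-1}$, $g<h$, are independent, lie in $[1/e,1]$, and have density at most $eW$.

We may assume $0<3s<W$. If the property fails, there are disjoint sets $Y,Z$ of sizes $s,2s$ and a vector $a$ supported on $Y$, with $\|a\|_\infty=1$ and $|(Ga)_h|<\omega$ on $Z$.

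Round the entries on $Y$ to a grid in $[-1,1]$ that contains $\pm1$, has spacing at most $\omega/W$, and has at most $3W/\omega$ points. The rounded vector $a'$ has $\|a'\|_\infty=1$ and $|(Ga')_h|<2\omega$ on $Z$.

For fixed $Y,Z,a'$, these $2s$ events are independent, and each has probability at most $4e\omega W\le11\omega W$. The failure probability is therefore at most

$$W^{3s}(3W/\omega)^s(11\omega W)^{2s}=(363\,\omega W^6)^s<1.\qquad∎$$

*Proof of Theorem 4.*

**Setup.** Put $\tau=\varepsilon/4$, $b=16\ln(2/\varepsilon)$, and

$$K=\min\{\lfloor R/\tau\rfloor+1,\ \lfloor m/b\rfloor\},\qquad N=\lfloor(m/(bK))^2\rfloor,\qquad W=KN.$$

Then

$$m^2\ge W\ge\frac{m^2}{2b^2K}\ge\max\Big\{\frac m{2b},\ \frac{\tau m^2}{2b^2(R+1)}\Big\}.$$

It thus suffices to prove (b) for $n\le s:=\lfloor\tau W\rfloor$.

Take the points of Lemma 4, and call their indices *sites*. Divide the sites into $K$ *blocks* of size $N$, and let $j(g)$ be the block of site $g$. Put $\Delta=\omega/(4W)$. The distribution is uniform on the $2W$ points

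$$x_{g,y}=\big(c_g,\ y\sqrt\Delta\,\mathbf e_{j(g)}\big)\in\mathbb R^{W+K},$$

where $x_{g,y}$ has label $y$. Their kernel values are

$$\kappa(x_{g,y},x_{h,y'})=e^{-\Delta}G_{gh}\exp\big(\Delta yy'\mathbf 1\{j(g)=j(h)\}\big).\tag{7}$$

The two points of a site have kernel value $\rho=e^{-2\Delta}$.

**Proof of (a).** In each block, the batch learner looks for a site with both points in the sample. It picks one such site, if there is any, and gives the two points weights $\pm e/(1-\rho)$ according to their labels. All other weights are zero.

By (7), the pair at site $g$ contributes $y\,eG_{gh}$ at each point $x_{h,y}$ of its own block, and zero in other blocks. So $yf_S\in[1,e]$ on blocks with a pair, and $f_S=0$ elsewhere. This shows that the distribution is separable and that $\sigma\le e$. Since $1/(1-\rho)=O(W^7)$, we have $B=O(m^{15})$.

The hinge risk equals the probability that a given block has no pair. With a Poisson number of draws of mean $m/2$, this probability would be

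$$\big(1-(1-e^{-z})^2\big)^N\le e^{-N\min(z,z^2)/4},\qquad z=\frac m{4W}.$$

Both $Nz$ and $Nz^2$ are at least $b/4$. The probability decreases with the number of draws, and the Poisson number is at most $m$ with probability at least $1/2$. Thus $\operatorname{hinge}(\mathcal A)\le2e^{-b/16}=\varepsilon$.

**Proof of (b).** Let $a_g$ be the sum of the current signed weights of all examples at site $g$. Before each trial, in every block that has received an example, call the first site maximizing $|a_g|$ the *leader*. A block becomes *open*, and stays so, when one of its weights is revised or an example arrives at its leader.

Each trial hits a leader with probability at most $K/W$. Hence the expected number of open blocks after $n$ trials is at most $R+nK/W$. The number is also at most $n$, since an open block has received an example. There are two cases.

- If $K=\lfloor R/\tau\rfloor+1$, the expected fraction of open blocks is at most $R/K+n/W\le2\tau$.
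- If $K=\lfloor m/b\rfloor$, then $N\le3$, and the fraction is at most $n/K\le3\tau$.

Consider a block that never opens. Each example arriving in it changes $a_g$ at a site other than the leader, so the block's largest $|a_g|$ never decreases. Each weight is the difference of two successive values of some $a_g$. Writing $a$ for the final vector, every weight in the block therefore has magnitude at most $2\|a\|_\infty$.

By (7), every site $h$ of this block satisfies, for both labels $y$,

$$\big|e^\Delta f_n(x_{h,y})-(Ga)_h\big|\le2n(e^\Delta-1)\|a\|_\infty .$$

If $a=0$, both predictions are zero. Otherwise the right side is less than $4W\Delta\|a\|_\infty=\omega\|a\|_\infty$. The vector $a$ has at most $s$ nonzero entries. So, unless $h$ is one of the at most $3s$ exceptional sites of Lemma 4, both points at $h$ receive the same label, and one of them is misclassified.

In expectation, at least a $1-6\tau$ fraction of sites are neither exceptional nor in an open block. Hence $\mathbb E\operatorname{err}(f_n)\ge(1-6\tau)/2\ge\frac12-\varepsilon$. ∎

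**Observations from the lower bound.**

- Here $\sigma\le e$ and $\log B=O(\log m)$. At any fixed sufficiently small accuracy, Theorem 2 is therefore optimal within a factor $O(\log^4m)$, for every $R$.
- For $R=0$ there is one block. Every single updating learner makes $\Omega_\varepsilon(m^2)$ expected mistakes on this stream. A learner that waits for the first conflicting pair and makes *one* double update, with DUOL's step $1/(1-\rho)$, never errs again. It makes at most $m/(1-\varepsilon)\le2m$ expected mistakes in total.
- The bound still holds if the learner may multiply all weights by a common nonzero factor, since the factor can be divided out. The case $R=0$ also covers one-pass stochastic gradient methods with preset averaging or momentum schedules, because each example's final weight is determined on arrival.

## 7 Conclusions

- On i.i.d. data with a bounded kernel, fixed accuracy and bounded prediction variance, reaching error at most the hinge risk of an $m$-example batch learner takes $m+m^2/(R+1)$ examples in the worst case, up to logarithms of $m$ and $B$.
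- In this setting, frozen weights cost at most a squaring of the sample size, up to the same logarithms. Conflicting pairs, which DUOL was designed to exploit, already attain this worst case. For $1\le R\le m$, the use of $R$ double updates divides the cost by about $R$.
- Future work includes the optimal dependence on $\varepsilon$, removal of the variance term, and learners that have limited memory or must give each weight the sign of its label.
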